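# Square-Root Dynamic Regret for Smoothed Non-stationary CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Lavaei (2023) measure the non-stationarity of a constrained Markov decision process (CMDP) by two budgets, one for the model and one for the optimal policies. They observe that neither controls the other. We show that, for typical instances, the first does control the second. Take any sequence of feasible CMDPs whose models and thresholds have total variation $B_0$, and perturb it once by time-independent offsets of size $\sigma$. The optimal occupancy measures then have expected variation $\widetilde O(B_0/\sigma)$. This needs no strict feasibility and, for suitable offsets, depends only logarithmically on the number of states.

We also give a primal-dual method for linear kernel CMDPs whose dynamic regret and long-run constraint violation over $M$ episodes are $\widetilde O(\sqrt{BM})$, where $B$ bounds the sum of the two budgets. The previous rate was $B^{1/3}M^{3/4}$. Together, the two results give the rate $\widetilde O(\sqrt{B_0M/(p\sigma)})$ with probability $1-p$ on perturbed instances. We prove that this is optimal in $B_0$, $M$, $p$ and $\sigma$, up to logarithms, whenever it improves on the worst-case rate $B_0^{1/3}M^{2/3}$.

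## 1 Introduction

A CMDP models an agent that maximizes reward while keeping an expected utility above a threshold (Altman 1999). In many applications the rewards, utilities, dynamics and thresholds all drift. The agent must then compete with the best feasible policy of each episode and satisfy the constraints in the long run.

Ding and Lavaei (2023) gave the first guarantees for this problem. Their bounds involve the variation $B_\Delta$ of the model and the variation $B_\star$ of the optimal policies. The second budget is hard to know, since an arbitrarily small drift can reverse a near tie in every episode. Such examples require the drift to be centred on the tie, which suggests a question.

> Does the variation of the model control the variation of the optimal solutions on typical instances? If so, are typical instances easier to learn?

For two actions without constraints, the first part is elementary. By Banach's indicatrix formula, a continuous path of variation $B_0$ crosses a level drawn uniformly from an interval of length $\sigma$ at most $B_0/\sigma$ times on average. A CMDP is harder for two reasons. Its feasible polytope moves, and its Lagrange multiplier couples all states and depends on the perturbation. The second part has its own obstacle: a drifting kernel can be tracked only to accuracy $(B_\Delta/M)^{1/3}$, and analyses based on confidence intervals pay this error in every episode.

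We answer both parts affirmatively.

- We bound the variation of the optimal occupancy measures after a single perturbation. The dynamics may be arbitrary (Theorem 1).
- We obtain square-root regret and violation in terms of that variation, with or without a perturbation (Theorem 2). We need neither local variation budgets nor strict feasibility, the two alternative assumptions of Ding and Lavaei.
- We determine the resulting minimax rate for perturbed instances (Corollary 3 and Theorem 4).

| Setting | Ding and Lavaei (2023) | This paper |
|---|---|---|
| Linear kernel | $B^{1/3}M^{3/4}$, given local budgets or strict feasibility | $\sqrt{BM}$ |
| Tabular | $B^{1/3}M^{2/3}$, given strict feasibility | $\sqrt{BM}$ |
| Either, perturbed once | not considered | $\sqrt{B_0M/(p\sigma)}$, tight |

*Table 1. Dynamic regret and constraint violation, omitting logarithms and factors in the dimensions, horizon and feasibility margin. Here $B\asymp1+B_\Delta+B_\star$, whereas $B_0$ involves only the models and thresholds.*

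### Related work

**Non-stationary RL.** With a budget on the model alone, the unconstrained minimax rate is $B_\Delta^{1/3}M^{2/3}$ (Besbes, Gur and Zeevi 2014; Mao et al. 2020; Wei and Luo 2021). Square-root bounds in the comparator's path length are known for fixed transitions and full information (Li, Zhao and Zhou 2024). For drifting transitions with observed noise, Moreno et al. (2024) obtain $\sqrt{B_\star M}+B_\Delta^{1/3}M^{2/3}$. Jin et al. (2023) pay the cumulative distance of the transitions from one kernel, which can be linear in $M$ when $B_\Delta=1$.

**CMDPs.** Under strict feasibility, Wei et al. (2023) obtain zero violation with regret $M^{4/5}$ in tabular CMDPs and $M^{3/4}$ in linear CMDPs. Si Salem (2026) obtains square-root path-length bounds for strictly feasible constrained bandits, which have no transitions.

**Perturbations.** Our model follows the smoothed analysis of Spielman and Teng (2004). The closest antecedent of Theorem 1 is the stability of a perturbed linear optimizer over a *fixed* set (Kalai and Vempala 2005). We borrow from Abernethy et al. (2014) the idea of controlling stability through the trace of a Hessian. Sources for the algorithm's components are credited in Section 4.

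## 2 Preliminaries

**Model.** There are $S<\infty$ states and $A\ge2$ actions. We write $z=(x,a)$ and let $\diamond$ stand for $r$ or $g$. Episode $m\in[M]$ starts at $x_1$ and has $H$ steps. It has kernels $\mathbb P_h^m$, rewards and utilities $r_h^m,g_h^m$ with values in $[0,1]$, and a known threshold $b_m\in[-H,H]$. The sequence is fixed before learning begins. The agent observes its trajectory and the rewards and utilities along it, or unbiased samples of them in $[0,1]$.

For a Markov policy $\pi$, let $q_h^{\pi,m}(z)$ be the probability of visiting $z$ at step $h$, with state marginal $q_h^{\pi,m}(x)$. Put $V_\diamond^{\pi,m}=\langle\diamond^m,q^{\pi,m}\rangle$. We assume that each problem
$$\max_\pi V_r^{\pi,m}\quad\text{subject to}\quad V_g^{\pi,m}\ge b_m$$
is feasible. Let $\pi^{\star,m}$ be a solution and $q^{\star,m}$ its occupancy measure.

**Performance metrics.** If the agent executes $\tilde\pi^m$, then
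$$\mathrm{DR}=\sum_m\big(V_r^{\pi^{\star,m},m}-V_r^{\tilde\pi^m,m}\big),\qquad \mathrm{CV}=\Big[\sum_m\big(b_m-V_g^{\tilde\pi^m,m}\big)\Big]_+ .$$

**Linear function approximation.**

**Assumption 1 (Linear kernel CMDP).** There are known features $\psi,\varphi$ with values in $\mathbb R^d$, and known offsets $\xi_{\diamond,h}(z)\in[0,1]$, such that
$$\mathbb P_h^m(x'|z)=\langle\psi(z,x'),\theta_h^m\rangle,\qquad \diamond_h^m(z)=\langle\varphi(z),\theta_{\diamond,h}^m\rangle+\xi_{\diamond,h}(z).$$

Ding and Lavaei take $\xi=0$. In the tabular setting we assume no structure.

**Variation budgets.** Let
$$\delta_h^m=\max_z\|\mathbb P_h^m(\cdot|z)-\mathbb P_h^{m-1}(\cdot|z)\|_1+\|r_h^m-r_h^{m-1}\|_\infty+\|g_h^m-g_h^{m-1}\|_\infty .$$
Set $B_\Delta=\sum_{m,h}\delta_h^m$ and $B_b=\sum_m|b_m-b_{m-1}|$. Under the normalization of Ding and Lavaei, our $B_\Delta$ is at most $2\sqrt d$ times theirs. Their policy budget and our version of it are
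$$B_\star=\sum_{m,h}\max_x\|\pi_h^{\star,m}(\cdot|x)-\pi_h^{\star,m-1}(\cdot|x)\|_1,\qquad \bar B_\star=\frac1H\sum_m\|q^{\star,m}-q^{\star,m-1}\|_1 .$$
Our version weights each state by how often it is visited. Changing one kernel or decision rule at a time gives
$$\|q_h^{\pi,m}-q_h^{\pi',m-1}\|_1\le\sum_i\Big(\delta_i^m+\max_x\|\pi_i(\cdot|x)-\pi_i'(\cdot|x)\|_1\Big),\tag{1}$$
so $\bar B_\star\le B_\Delta+B_\star$.

## 3 Assumption on the perturbation

**Assumption 2 (One perturbation).** Let $0<\sigma\le1/2$. An adversary chooses a feasible base sequence with rewards and utilities in $[0,1-\sigma]$ and thresholds in $[0,H]$. Offsets $\xi_{\diamond,h}(z)$ are then drawn independently from a positive $C^1$ density $\nu$ on $[0,\sigma]$. An independent $\zeta$ is drawn uniformly from $[\sigma,2\sigma]$. In every episode, the same $\xi_\diamond$ is added to $\diamond^m$ and the same $\zeta$ is subtracted from $b_m$.

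The perturbation leaves $B_\Delta$ and $B_b$ unchanged. Optimal policies, DR and CV all refer to the perturbed sequence. The density enters our bounds through
$$\Lambda=\sigma\Big(SA\,\nu(\sigma)+\sup(-\nu'/\nu)_+\Big).$$
Uniform offsets have $\Lambda=SA$. The truncated exponential density $\nu(t)\propto(1+SA)^{-t/\sigma}$ has $\Lambda=2\log(1+SA)$.

**Remark.** The constraint makes it necessary to perturb states separately. Suppose two identical, equally likely states each offer a safe and a risky action, and the constraint permits the risky action half of the time. An arbitrarily small drift decides which state gets it. Offsets shared by the two states preserve this tie, so $\bar B_\star$ can remain of order $M$.

## 4 Safe exploration with slowly moving policies

### High-level idea

We evaluate policies in a noisy but nearly unbiased model built from the most recent samples. Small policy updates average the noise over time. The remaining bias arises because the policy has reacted to the samples that evaluate it. This bias is proportional to the *age* of those samples, so a bonus proportional to the age cancels it. Recency bonuses go back to Dyna-Q+ (Sutton 1990). For fixed transitions, related ideas of delaying or freezing the evaluation appear in Kulkarni et al. (2026) and Levy et al. (2026).

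**Algorithm 1.** The inputs are an epoch length $W$ and a tolerance $R$. Put $\kappa=1/(120H^2W)$ and $\alpha=\kappa/(24H)$. Start the first phase with $\pi^1$ uniform and $\lambda^1=\chi=1$. In episode $m$:

1. If $m\equiv1\pmod W$, begin an epoch: set $\bar\pi=\pi^m$ and erase all records.
2. Compute $Q_\diamond^m,V_\diamond^m$ by (2) below. Put $F^m=Q_r^m/\chi+\lambda^mQ_g^m$ and $v^m=b_m-V_{g,1}^m(x_1)$.
3. Draw independent $c_1,\dots,c_H$, each equal to $H+1$ with probability $1/(H+1)$ and to $0$ otherwise. Execute $\tilde\pi_h^m=\bar\pi_h+c_h(\pi_h^m-\bar\pi_h)$.
4. If all $c_h$ are zero, *record* the pair, reward, utility and next state at the single step $h\equiv m\pmod H$.
5. Set $\pi_h^{m+1}(a|x)=\max\{1/(AM),\ c\,\pi_h^m(a|x)e^{\alpha F_h^m(x,a)}\}$, where $c=c(h,x)$ normalizes.
6. Set $\lambda^{m+1}=\mathrm{Proj}_{[1/M,1]}(\lambda^me^{\alpha v^m})$.
7. At the end of an epoch, if the sum of $v^m$ over the current phase is at least $12R$, double $\chi$ and begin a new phase.

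### Policy improvement and dual update

Step 5 is exponential weights followed by KL projection onto a truncated simplex (Herbster and Warmuth 2001). Step 3 plays $\pi^m$ on average, while every record comes from the frozen policy $\bar\pi$.

The Lagrange multiplier is $\chi\lambda^m$. Geometric growth of its range replaces strict feasibility, in the spirit of Chzhen et al. (2023) and Sinha and Vaze (2024).

### Policy evaluation

For each $(h,z)$, an estimator reads the epoch's step-$h$ records backwards until it can form estimates $\hat r,\hat g,\hat{\mathbb P}$. The *age* $\tau$ is the number of episodes it goes back, with $\tau=\infty$ if the records do not suffice. In the tabular case it uses the latest record at $z$. Appendix B gives the linear kernel estimator, for which $\hat{\mathbb P}$ is a signed measure.

Let $U_{H+1}=0$ and $U_h=3+(1+1/H)U_{h+1}$, so that $U_h\le U:=6H$. Starting from $V_{\diamond,H+1}^m=0$, define
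$$Q_{\diamond,h}^m(z)=\begin{cases}\hat\diamond+\hat{\mathbb P}V_{\diamond,h+1}^m+\tau/W,&\tau<\infty,\\ U_h,&\tau=\infty,\end{cases}\qquad V_{\diamond,h}^m(x)=\langle Q_{\diamond,h}^m(x,\cdot),\pi_h^m(\cdot|x)\rangle.\tag{2}$$

## 5 Main results

### Variation of the optimal solutions

**Theorem 1.** Under Assumption 2, each $q^{\star,m}$ is almost surely unique, and
$$\mathbb E\,\bar B_\star\le55A^2H^2\,\frac{\Lambda+\log(1+4H/\sigma)}{\sigma}\,(B_\Delta+B_b).$$

The factor $1/\sigma$ is necessary. If the reward difference between two actions alternates between $\pm2\sigma$, every change reverses the optimal action.

### Linear kernel and tabular CMDPs

Let $\mathsf C=d^{5/2}H^{7/2}(d+H)$ under Assumption 1, and let $\mathsf C=H^{7/2}\sqrt{SA}$ in the tabular case.

**Theorem 2.** Consider any feasible sequence, perturbed or not. Given $B\ge1+B_\Delta+\bar B_\star$ and $p\in(0,1)$, choose $W$ and $R$ by (7) in Appendix C. With probability at least $1-p$, Algorithm 1 satisfies
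$$\max\{\mathrm{DR},\mathrm{CV}\}\le\widetilde O\big(\mathsf C\sqrt{BM}\big).$$

By (1), the budgets that Ding and Lavaei assume known determine a valid $B$. The theorem improves their exponent of $M$ in both settings, at the cost of higher powers of $d$ and $H$. It is consistent with the $B_\Delta^{1/3}M^{2/3}$ lower bounds, whose instances change the optimal action about $B_\Delta^{2/3}M^{1/3}$ times.

### The smoothed minimax rate

**Corollary 3.** Let Assumption 2 hold, and let $B_0\ge\max\{1,B_\Delta+B_b\}$ be known. In either setting of Theorem 2, with probability at least $1-p$ over the perturbation and the interaction,
$$\max\{\mathrm{DR},\mathrm{CV}\}\le\widetilde O\bigg(\mathsf C\,AH\sqrt{\frac{\Lambda B_0M}{p\sigma}}\bigg).$$

*Proof.* By Markov's inequality, $\bar B_\star$ is at most $2/p$ times the bound of Theorem 1 with probability at least $1-p/2$. Condition on the perturbation and apply Theorem 2 with failure probability $p/2$. ∎

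The agent needs no information about the optimal policies. In the linear kernel case it must know the offsets, as Assumption 1 states. In the tabular case it need not.

**Theorem 4.** Let $S=A=H=2$, and let the offsets be uniform. Suppose $B_0\ge1$, $\sigma\le1/4$, $p\le1/180$ and $p\sigma\ge(B_0/M)^{1/3}$. For every algorithm, even one that knows the perturbation, there is a base sequence with $B_\Delta+B_b\le B_0$ such that
$$\Pr\Big(\mathrm{DR}\ge c\sqrt{B_0M/(p\sigma)}\Big)>p,$$
where $c>0$ is an absolute constant.

At the endpoint $p\sigma=(B_0/M)^{1/3}$, this rate equals the worst-case rate $B_0^{1/3}M^{2/3}$.

## 6 Proof sketch

### Variation of the optimal solutions

We add a vanishing entropy term and differentiate the optimizer along the drift. Its velocity is governed by its Jacobian $J$ with respect to the rewards. In action-value coordinates, $J$ is block diagonal minus a rank-one term from the constraint. Its $\ell_\infty\to\ell_1$ norm is therefore bounded by a multiple of its trace that does not involve $S$. The trace is a divergence in the offsets, so integration by parts bounds its mean by a multiple of $1/\sigma$.

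### Dynamic regret and constraint violation

We omit dimensions and logarithms here. The age bonuses cost $O(1)$ per epoch, and so $M/W$ in total. Drift of the model and of the comparator costs $WB$. With $R\asymp M/W+WB$, each phase satisfies
$$\text{regret}/\chi+[\text{violation}]_+\le4R$$
for the estimated values. A completed phase has violation at least $12R$, so its regret is at most $-8\chi R$. This pays for the next phase and limits the number of phases to $O(\log M)$.

## 7 Conclusion

One small perturbation makes the drift of a CMDP control the drift of its optimal occupancy measures. It thereby lowers the minimax exponent of $M$ from $2/3$ to $1/2$, even with moving constraints and linear kernel dynamics. Our results concern long-run violation and known budgets. The optimal powers of $d$, $A$ and $H$ remain open.

## Appendix A. Proof of Theorem 1

Given $\xi_g$ and $\zeta$, the feasible occupancy measures of an episode form a polytope, and the objective vector has a density. This gives almost sure uniqueness.

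Fix $m$. Put $\delta=\sum_h\delta_h^m+|b_m-b_{m-1}|$ and $\Lambda'=\Lambda+\log(1+4H/\sigma)$. It suffices to show
$$\mathbb E\|q^{\star,m}-q^{\star,m-1}\|_1\le55A^2H^3\Lambda'\delta/\sigma.\tag{3}$$
The left side is at most $2H$, so we may assume $H\delta\le\sigma/2$.

Interpolate the perturbed data $(\mathbb P,r,g,b)$ linearly between the two episodes, with parameter $s\in[0,1]$. Dots denote derivatives in $s$. A policy that is feasible for base episode $m-1$ has utility at least $b+\sigma-H\delta\ge b+\sigma/2$ for every $s$.

### The regularized problem

Fix $0<\epsilon\le1/\log A$. For a multiplier $t$, define
$$Q_h=r_h+tg_h+\mathbb P_hV_{h+1},\qquad V_h(x)=\epsilon\log\sum_ae^{Q_h(x,a)/\epsilon},\qquad \pi_h=e^{(Q_h-V_h)/\epsilon}.$$
This policy maximizes $\langle r+tg,q\rangle$ plus $\epsilon$ times the expected total action entropy. For $t\ge0$ we have $0\le V_h\le2H(1+t)$. Let $q(t)$ be its occupancy measure, and put $G(t)=\langle g,q(t)\rangle$.

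Let $\mathcal Tu$ be the ordinary action-value function of $\pi$ for a reward vector $u$. Then $\|\mathcal Tu\|_\infty\le|u|_*:=\sum_h\|u_h\|_\infty$. Let $\Sigma$ be the block diagonal matrix whose $(h,x)$ block is
$$\epsilon^{-1}q_h(x)\big(\operatorname{diag}\pi_h(\cdot|x)-\pi_h(\cdot|x)\pi_h(\cdot|x)^\top\big).$$
Moving $r$ in direction $u$ moves $Q$ in direction $\mathcal Tu$. By the policy gradient formula, it moves $\langle f,q\rangle$ at rate $(\mathcal Tf)^\top\Sigma\,\mathcal Tu$. Hence
$$J_0(t):=\frac{\partial q(t)}{\partial r}=\mathcal T^\top\Sigma\,\mathcal T\succeq0,\qquad G'(t)=g^\top J_0(t)g .$$

If $G(0)\ge b$, set $\mu=0$. Otherwise let $\mu$ solve $G(\mu)=b$. Comparison with the strictly feasible policy gives $t(b+\sigma/2-G(t))\le2H$, so there is a solution $\mu\le\bar\mu:=4H/\sigma$.

If $G'(t)=0$ for some $t$, then all utility advantages vanish at reachable states, because $\pi$ has full support. All policies then have the same utility, which forces $G(0)>b$. Thus $G'>0$ whenever $G(0)\le b$.

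By the implicit function theorem and compactness, $q:=q(\mu)$ is Lipschitz in $(s,\xi,\zeta)$ and smooth off the null set $\{G(0)=b\}$. It is feasible and $\epsilon H\log A$-optimal. At $s=0$ and $s=1$ it therefore converges almost surely to the optimal occupancy measure as $\epsilon\to0$.

Evaluate all quantities at $t=\mu$. When $\mu>0$, put
$$k=\frac{J_0g}{G'},\qquad J=J_0-\frac{J_0gg^\top J_0}{G'},\qquad Y=\sqrt{\frac{\operatorname{tr}J_0}{G'}}.$$
When $\mu=0$, put $k=0$, $J=J_0$ and $Y=0$.

Let $u=\dot r+\mu\dot g+\dot{\mathbb P}V$. Let $w$ be the derivative of the occupancy measure in $s$ with the policy frozen. Then $\dot q=J_0(u+\dot\mu g)+w$. When $\mu>0$, differentiating $\langle g,q\rangle=b$ eliminates $\dot\mu$. In both cases we obtain, almost everywhere,
$$\dot q=Ju+w+vk,\qquad v=\dot b-\langle\dot g,q\rangle-\langle g,w\rangle.\tag{4}$$
Here $|u|_*\le2H(1+\mu)\delta$, $\|w\|_1\le H\delta$ and $|v|\le2H\delta$.

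The same calculation gives $\partial q/\partial\xi_{r,i}=Je_i$ and $\partial q/\partial\xi_{g,i}=\mu Je_i-q_ik$. Writing $\operatorname{div}q=\sum_i(\partial q_i/\partial\xi_{r,i}+\partial q_i/\partial\xi_{g,i})$, we get
$$\operatorname{div}q=(1+\mu)\operatorname{tr}J-\langle q,k\rangle.\tag{5}$$

### A trace inequality

**Lemma 5.** For $\tilde J\in\{J_0,J\}$ and every vector $u$, we have $u^\top\tilde Ju\le8A^2|u|_*^2\operatorname{tr}\tilde J$.

*Proof.* Put $\eta=\mathcal Tg$. Then $\tilde J=\mathcal T^\top\Sigma'\mathcal T$, where $\Sigma'$ is either $\Sigma$ or $\Sigma-\Sigma\eta\eta^\top\Sigma/G'$. Both matrices are positive semidefinite.

Choose an orthonormal eigenbasis of $\Sigma$ block by block, with eigenvalues $\omega_i$. In this basis the coordinates of $y=\mathcal Tu$ satisfy $y_i^2\le A|u|_*^2$. We claim that $y^\top\Sigma'y\le2A|u|_*^2\operatorname{tr}\Sigma'$. This is immediate when $\Sigma'=\Sigma$. In the other case $G'=\sum_j\omega_j\eta_j^2$, and Lagrange's identity gives
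$$y^\top\Sigma'y=\frac1{2G'}\sum_{i\ne j}\omega_i\omega_j(y_i\eta_j-y_j\eta_i)^2\le\frac{2A|u|_*^2}{G'}\sum_{i\ne j}\omega_i\omega_j\eta_j^2=2A|u|_*^2\operatorname{tr}\Sigma'.$$

Let $\Pi$ subtract from each block of a vector its mean under $\pi$. Its operator norm is at most $2\sqrt A$. A centred reward has zero state values, so $\mathcal T\Pi=\Pi$. Also $\Sigma'$ annihilates vectors that are constant on blocks, so $\Sigma'\Pi=\Sigma'$. Therefore $\Sigma'=\Pi^\top\tilde J\Pi$, and $\operatorname{tr}\Sigma'\le4A\operatorname{tr}\tilde J$. ∎

Every $f$ with $\|f\|_\infty\le1$ has $|f|_*\le H$. Lemma 5 and Cauchy–Schwarz thus give
$$\|Ju\|_1\le8A^2H|u|_*\operatorname{tr}J,\qquad \|k\|_1\le\sqrt8\,AHY,\qquad \|k\|_2\le Y.\tag{6}$$

### Averaging over the perturbation

Let $\tilde q$ be any occupancy measure that is Lipschitz in $\xi$. Integration by parts in one coordinate gives
$$\mathbb E\,\frac{\partial\tilde q_i}{\partial\xi_{\diamond,i}}\le\nu(\sigma)+\sup(-\nu'/\nu)_+\,\mathbb E\tilde q_i .$$
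There are $SAH$ coordinates and they sum to $H$, so $\mathbb E\operatorname{div}\tilde q\le2H\Lambda/\sigma$.

First take $\tilde q=q(t)$ for a fixed $t\ge0$. Its divergence is $(1+t)\operatorname{tr}J_0(t)$. Given $s$ and $\xi$, the threshold $b$ has density at most $1/\sigma$, and $db=G'(\mu)\,d\mu$ on $\{\mu>0\}$. Hence
$$\mathbb EY^2\le\frac1\sigma\int_0^{\bar\mu}\mathbb E\operatorname{tr}J_0(t)\,dt\le\frac{2H\Lambda\log(1+\bar\mu)}{\sigma^2}\le\frac{H\Lambda'^2}{\sigma^2}.$$

Next take $\tilde q=q$. By (5), (6) and $\|q\|_2\le\sqrt H$,
$$\mathbb E[(1+\mu)\operatorname{tr}J]\le2H\Lambda/\sigma+\sqrt H\,\mathbb EY\le3H\Lambda'/\sigma.$$

Substituting into (4) yields
$$\mathbb E\|\dot q\|_1\le48A^2H^3\Lambda'\delta/\sigma+H\delta+6AH^{5/2}\Lambda'\delta/\sigma\le55A^2H^3\Lambda'\delta/\sigma.$$
Integrate over $s$ and let $\epsilon\to0$. Bounded convergence gives (3). ∎

## Appendix B. Policy evaluation

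Condition on the history before an epoch, and number its episodes $t=1,2,\dots$. Let $\Delta_h$ be the sum of $\delta_h^t$ over consecutive episodes of the epoch, and put $\Delta=\sum_h\Delta_h$.

The possibly empty records $Z_1,Z_2,\dots$ are independent, since they come from independent coins and the fixed policy $\bar\pi$. Each is nonempty with probability $(1-1/(H+1))^H\ge1/e$.

**Lemma 6.** There are estimators with the following properties for all $t,h,z$.

- **(E1)** For $j<t$, the event $\{\tau=j\}$ and the estimates on it depend only on the step-$h$ records among $Z_{t-j},\dots,Z_{t-1}$. Moreover, $|\hat\diamond|\le2$ and $\|\hat{\mathbb P}\|_1\le1+1/H$.
- **(E2)** With $\beta_h=K\Delta_h+1/M$,
$$\big|\mathbb E[\hat\diamond\mid\tau=j]-\diamond_h^t(z)\big|+\big\|\mathbb E[\hat{\mathbb P}\mid\tau=j]-\mathbb P_h^t(\cdot|z)\big\|_1\le\beta_h .$$
- **(E3)** For $0\le j<t$, $\ \sum_zq_h^{\bar\pi,t}(z)\Pr(\tau(z)>j)\le D/(j+1)+\Delta$.

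In the tabular case $K=1$ and $D=eSAH$. Under Assumption 1, $K=12d^2H$ and $D=8edHN$, where $N=\lceil8d^4H^2\log(18d^3M)\rceil$.

*Proof.* Let $\underline q(z)=\min_sq_h^{\bar\pi,s}(z)$, with the minimum over the epoch. By (1), its total mass $\omega$ is at least $1-\Delta$. For (E3) it suffices to bound the sum weighted by $\underline q$ by $D/(j+1)$, and we may assume $\omega>0$.

*Tabular case.* Return the reward and utility of the latest record at $z$, and the point mass at its next state. Properties (E1) and (E2) are immediate. At least $n=\lfloor j/H\rfloor$ of the last $j$ episodes are assigned to step $h$. Hence
$$\underline q(z)\Pr(\tau>j)\le\underline q(z)\big(1-\underline q(z)/e\big)^n\le\frac e{n+1}\le\frac{eH}{j+1}.$$

*Linear kernel case: construction.* Every compact subset of $\mathbb R^d$ contains a *barycentric spanner*: at most $d$ linearly independent elements that represent every element with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008).

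Put $\phi_f(z)=\sum_{x'}\psi(z,x')f(x')$. For each $z$, choose functions $f_i^z$ bounded by $1$ whose vectors $\phi_i(z):=\phi_{f_i^z}(z)$ form a spanner of $\{\phi_f(z):\|f\|_\infty\le1\}$. Then $\phi_f(z)=\sum_ia_i(f)\phi_i(z)$, where each $a_i$ is linear and $|a_i(f)|\le\|f\|_\infty$.

Say that records with pairs $z_s$ *cover* $z$ if there are representations
$$\phi_i(z)=\sum_{s,l}w_{i,s,l}\,\phi_l(z_s)\quad\text{for all }i,\qquad \varphi(z)=\sum_sw_{0,s}\,\varphi(z_s),$$
each with coefficients of $\ell_1$ norm at most $d$. Scan the records backwards, closing a block as soon as it covers $z$. Stop after $N$ blocks.

In each block, choose the coefficients by a fixed rule that depends only on the pairs. From the recorded next states $x_s'$ and observations $\diamond_s$, form
$$y_i=\sum_{s,l}w_{i,s,l}f_l^{z_s}(x_s'),\qquad y_\diamond=\xi_{\diamond,h}(z)+\sum_sw_{0,s}\big(\diamond_s-\xi_{\diamond,h}(z_s)\big).$$
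Let bars denote averages over the blocks. Return $\hat\diamond=\bar y_\diamond$ and $\hat{\mathbb P}f=\sum_ia_i(f)\bar y_i$. If these violate the bounds in (E1), return zeros instead. Thus (E1) holds.

*Bias.* Condition on the times and pairs of the records. The blocks are then independent. Each $y_i$ and $y_\diamond$ has range at most $2d$. Their means are within $d\Delta_h$ of $\mathbb P_h^tf_i^z(z)$ and $\diamond_h^t(z)$, respectively.

If $d^2\Delta_h>1/(2H)$, the left side of (E2) is at most $6\le K\Delta_h$. Suppose otherwise. By Hoeffding's inequality, the at most $d+2$ averages are all within $1/(2dH)$ of their means, except with probability $1/(3d^2M)$. On that event $\|\hat{\mathbb P}-\mathbb P_h^t(\cdot|z)\|_1\le1/H$ and $|\hat\diamond|\le2$, so nothing is replaced by zero.

Before replacement we always have $|\hat\diamond|+\|\hat{\mathbb P}\|_1\le3d^2$. The total bias is therefore at most $(d^2+d)\Delta_h+1/M$, which proves (E2).

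*Coverage.* Among any $n+1$ pairs, at most $2d$ are not covered by the others. To see this, take one spanner of all their vectors $\phi_l$ and another of all their vectors $\varphi$. By exchangeability, $n$ i.i.d. pairs fail to cover a fresh one with probability at most $2d/(n+1)$.

Within the last $j$ episodes, take $2N$ disjoint intervals, each containing $n=\lfloor j/(2NH)\rfloor$ episodes assigned to $h$. Each such episode can be viewed as supplying a draw from $\underline q/\omega$ independently, with a common probability at least $\omega/e$. Since $\mathbb E[1/(1+\mathrm{Bin}(n,a))]\le1/((n+1)a)$, an interval fails to cover $z\sim\underline q/\omega$ with probability at most $2ed/(\omega(n+1))$.

Covering is preserved when records are added. Hence $\tau>j$ forces more than $N$ of the intervals to fail. By Markov's inequality, this has probability at most $4ed/(\omega(n+1))\le D/(\omega(j+1))$. Multiplying by $\omega$ proves (E3). ∎

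## Appendix C. Proof of Theorem 2

Let $L=\log(8AM/p)$, $a_1=(H^4+HK)B$ and $a_2=H^2D$. For a sufficiently large absolute constant $C$, set
$$W=\big\lceil\sqrt{a_2M/a_1}\,\big\rceil,\qquad R=CL\,(a_1W+a_2M/W).\tag{7}$$
We have $\sqrt{a_1a_2M}=\widetilde O(\mathsf C\sqrt{BM})$. The theorem is trivial if this quantity is at least $HM$. Otherwise $1\le\sqrt{a_2M/a_1}\le M$, so $W\le M$ and $R=\widetilde O(\mathsf C\sqrt{BM})$.

### Basic bounds

By (E1) and induction, $|Q_{\diamond,h}^m|\le U_h$. Hence $|\alpha F^m|\le\kappa/2$ and $|v^m|\le7H$. The normalizer in step 5 can be taken in $[e^{-\kappa/2},e^{\kappa/2}]$. It follows that $\log\lambda^m$ and every $\log\pi_h^m(a|x)$ change by at most $\kappa$ per episode.

In particular, $\pi^m\ge e^{-\kappa W}\bar\pi\ge\frac H{H+1}\bar\pi$, so $\tilde\pi^m$ is a policy. Values are affine in each decision rule, and the $c_h$ are independent with mean one. Thus $V_\diamond^{\tilde\pi^m,m}$ has conditional mean $V_\diamond^{\pi^m,m}$.

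Define the prediction error $\iota_{\diamond,h}^m=\diamond_h^m+\mathbb P_h^mV_{\diamond,h+1}^m-Q_{\diamond,h}^m$, which satisfies $|\iota|\le2U$. Telescoping as in Cai et al. (2020) gives, for every $\pi$,
$$V_\diamond^{\pi,m}-V_{\diamond,1}^m(x_1)=\sum_{h,x}q_h^{\pi,m}(x)\big\langle Q_{\diamond,h}^m(x,\cdot),(\pi_h-\pi_h^m)(\cdot|x)\big\rangle+\langle q^{\pi,m},\iota_\diamond^m\rangle.\tag{8}$$

### Model prediction error

Work within one epoch, as in Appendix B. Call a positive sequence $(w_s)$ *slow* if $w_s$ is a function of $Z_1,\dots,Z_{s-1}$ and $|\log(w_{s+1}/w_s)|\le2H\kappa$. Put $\bar\tau=\tau/W$ when $\tau<\infty$, and $\bar\tau=U$ otherwise.

**Lemma 7.** Fix $t,h,z,\diamond$, and write $\iota=\iota_{\diamond,h}^t(z)$. For every slow sequence,
$$-2U\beta_h\mathbb Ew_t-2\mathbb E[w_t\bar\tau]\le\mathbb E[w_t\iota]\le2U\beta_h\mathbb Ew_t .$$

*Proof.* On $\{\tau=\infty\}$ we have $-2U\le\iota\le0$.

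Let $V[\pi]$ be the output of (2) at step $h+1$, computed with the time-$t$ estimates but with policy $\pi$. Define
$$\mathcal N(\pi)=\diamond_h^t(z)-\hat\diamond+\big(\mathbb P_h^t(\cdot|z)-\hat{\mathbb P}\big)V[\pi].$$
Then $|\mathcal N|\le2U$, and $\iota=\mathcal N(\pi^t)-j/W$ on $\{\tau=j\}$.

At every state, $\pi^t$ and $\pi^{t-j}$ differ by at most $2\kappa j$ in $\ell_1$. Backward induction with (E1) gives $\|V[\pi^t]-V[\pi^{t-j}]\|_\infty\le4HU\kappa j$. Also $|w_t-w_{t-j}|\le4H\kappa j\,w_t$ and $w_{t-j}\le2w_t$. Therefore
$$\big|w_t\mathcal N(\pi^t)-w_{t-j}\mathcal N(\pi^{t-j})\big|\le(12+8)HU\kappa j\,w_t=w_t\,j/W.\tag{9}$$

The quantities $w_{t-j}$ and $V[\pi^{t-j}]$ depend only on records before $t-j$ and on records assigned to steps other than $h$. They are thus independent of the records named in (E1). By (E2),
$$\big|\mathbb E[\mathbf 1_{\tau=j}\,w_{t-j}\mathcal N(\pi^{t-j})]\big|\le U\beta_h\mathbb E[\mathbf 1_{\tau=j}\,w_{t-j}]\le2U\beta_h\mathbb E[\mathbf 1_{\tau=j}\,w_t].$$
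Combine this with (9) and sum over $j$. ∎

**Lemma 8.** With probability at least $1-p/2$, each of the four sequences
$$\langle q^{\star,m},\iota_r^m\rangle,\qquad \lambda^m\langle q^{\star,m},\iota_g^m\rangle,\qquad -\langle q^{\pi^m,m},\iota_r^m\rangle,\qquad -\langle q^{\pi^m,m},\iota_g^m\rangle$$
has sum at most $R$ over every union of consecutive epochs.

*Proof.* Let $X_t$ be one of the sequences within an epoch, so that $|X_t|\le12H^2$. Put $\rho=\kappa/(12H)$ and $\Psi_t=\exp(\rho\sum_{s<t}X_s)$.

For fixed $t,h,z$, the sequences $\Psi_s$, $\Psi_s\lambda^s$ and $\Psi_sq_h^{\pi^s,t}(z)$ are slow, unless the last is identically zero. They are bounded by $2$, $2$ and $2q_h^{\bar\pi,t}(z)$, respectively. In all four cases, Lemma 7 gives
$$\mathbb E[\Psi_tX_t]\le4U\sum_h\beta_h+4\sum_{h,z}q_h^{\bar\pi,t}(z)\,\mathbb E\bar\tau_h^t(z).$$
By (E3), the sum over $z$ is at most $DL/W+UD/t+2U\Delta$ for each $h$.

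Now apply $e^y\le1+y+y^2$ with $y=\rho X_t$, and note that $\sum_t\rho\Psi_tX_t^2\le H$. Summing over the epoch gives
$$\mathbb E\exp\Big(\rho\sum_tX_t\Big)\le1+\rho\Gamma\le e^{\rho\Gamma},\qquad \Gamma=O\big(H^2DL+(H^2+HK)W\Delta\big).$$

This holds conditionally on the history before the epoch, and $\Gamma$ is deterministic. The bounds therefore multiply across epochs. Apply Markov's inequality and a union bound over the four sequences and at most $M^2$ intervals. With probability at least $1-p/2$, every sum is at most $\sum_{\text{epochs}}\Gamma+\rho^{-1}\log(8M^2/p)$. Since $\rho^{-1}=1440H^3W$, this is at most $R$. ∎

### Primal and dual steps

**Lemma 9.** For every interval $I$ of episodes,
$$\sum_{m\in I}\sum_{h,x}q_h^{\star,m}(x)\big\langle F_h^m(x,\cdot),(\pi_h^{\star,m}-\pi_h^m)(\cdot|x)\big\rangle\le R,\qquad \Big[\sum_{m\in I}v^m\Big]_+\le\sum_{m\in I}\lambda^mv^m+R.$$

*Proof.* Fix $(h,x)$ and put $u=(1-1/M)\pi^{\star,m}+1/(AM)$. Hoeffding's lemma and the Pythagorean inequality for KL projection give
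$$\langle F^m,u-\pi^m\rangle\le\alpha^{-1}\langle u,\log\pi^{m+1}-\log\pi^m\rangle+2\alpha U^2.$$
Multiply by $q_h^{\star,m}(x)$ and sum over $m,h,x$.

The measure $q_h^{\star,m}(x)u(a)$ is the image of $q_h^{\star,m}$ under a fixed Markov kernel. Its variation, summed over $m$ and $h$, is therefore at most $H\bar B_\star$. Since $-\log(AM)\le\log\pi^m\le0$, summation by parts bounds the logarithmic terms by $H(1+\bar B_\star)\log(AM)/\alpha$. The remaining terms total $2\alpha U^2HM$, and replacing $u$ by $\pi^{\star,m}$ costs at most $4UH$. As $\alpha^{-1}=2880H^3W$, the first claim follows.

For $u\in[1/M,1]$, put $\Phi(\lambda)=u\log(u/\lambda)-u+\lambda$. It takes values in $[0,1+\log M]$ on $[1/M,1]$, and projection onto that interval does not increase it. Hence
$$\Phi(\lambda^{m+1})-\Phi(\lambda^m)\le-\alpha(u-\lambda^m)v^m+49\alpha^2H^2.$$
Sum over $I$, once with $u=1$ and once with $u=1/M$. Since $|\sum_Iv^m|/M\le7H$, the second claim follows. ∎

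### Dynamic regret and constraint violation

Work on the event of Lemma 8. For a phase $I$ with scale $\chi$, put
$$G_I=\sum_{m\in I}\big(V_r^{\pi^{\star,m},m}-V_{r,1}^m(x_1)\big),\qquad v_I=\sum_{m\in I}v^m .$$
Apply (8) to $\pi^{\star,m}$, with weight $1/\chi$ on $r$ and weight $\lambda^m$ on $g$. Feasibility of $\pi^{\star,m}$ and Lemmas 8 and 9 give
$$G_I/\chi+[v_I]_+\le4R.$$

Every phase except the last has $v_I\ge12R$, and hence $G_I\le-8\chi R$. The last phase has $G_I\le4\chi R$, which its predecessor cancels if there is one. Thus $\sum_IG_I\le4R$.

Since $G_I\ge-UM$, a completed phase has $\chi\le M$. There are therefore at most $2+\log_2M$ phases. Each has $v_I\le12R+7HW\le13R$.

By (8) with $\pi=\pi^m$ and Lemma 8, replacing $V_{\diamond,1}^m(x_1)$ by $V_\diamond^{\pi^m,m}$ adds at most $R$ to either total. By Azuma's inequality, replacing $\pi^m$ by $\tilde\pi^m$ adds at most $H\sqrt{2M\log(4/p)}\le R$ to each, except with probability $p/2$. We conclude that, with probability at least $1-p$,
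$$\mathrm{DR}\le6R,\qquad \mathrm{CV}\le(28+13\log_2M)R.\qquad∎$$

## Appendix D. Proof of Theorem 4

We adapt the hidden-window argument of Garivier and Moulines (2011). Put $\epsilon=15p\sigma$. The hypotheses give $\epsilon\le\min\{\sigma/12,1/48\}$ and $\epsilon^3\ge B_0/M$.

**Instance.** Take $g\equiv1/2$ and $b_m=1/2$. Every policy is then feasible, so every episode has nonnegative regret. The only base reward is $1/2$, collected at step 2 in a good state. At step 1, action 1 reaches that state with probability $1/2$. Action 2 reaches it with probability $1/2+f_m$, where $f_m\in\{0,12\epsilon\}$.

After the perturbation, the optimal value of the good state exceeds that of the other state by at least $1/4$. Let $\mathcal E$ be the event
$$\xi_{r,1}(x_1,1)-\xi_{r,1}(x_1,2)\in[\epsilon,2\epsilon].$$
It has probability at least $\epsilon/(2\sigma)$. On $\mathcal E$, action 2 is worse by at least $\epsilon$ when $f_m=0$, and better by at least $\epsilon$ otherwise.

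Put
$$n=\lfloor B_0/(48\epsilon)\rfloor,\qquad T=\lfloor M/n\rfloor,\qquad \ell=\lfloor\sqrt T/(48\epsilon)\rfloor,\qquad k=\lfloor T/\ell\rfloor .$$
Then $1\le n\le M$, $1\le\ell\le T$ and $k\ge576\epsilon^2\ell$.

Form $n$ segments of $T$ episodes, each containing $k$ disjoint windows of length $\ell$. Independently in each segment, activate no window with probability $1/2$, and otherwise activate a uniformly random one. Set $f_m=12\epsilon$ exactly in active windows. The total variation is at most $48\epsilon n\le B_0$.

**One segment.** Condition on a perturbation in $\mathcal E$ and on the history before the segment. Let $\mathcal F$ be the event that the probabilities assigned to action 2 at step 1 sum to less than $\ell/2$ over the segment. The segment has regret at least $\epsilon\ell/2$ in two cases: no window is active and $\mathcal F$ fails, or a window is active and $\mathcal F$ holds.

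Stop observing just before the outcome of the first episode that brings this sum to at least $\ell/2$. The stopped history determines $\mathcal F$. Let $P_0$ be its law with no active window, and let $P_j$ be its law with window $j$ active.

We have $\mathrm{KL}(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+12\epsilon))\le576\epsilon^2$. The chain rule therefore gives
$$\frac1k\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{576\epsilon^2\,\ell}{2k}\le\frac12 .$$
By Pinsker's inequality, $P_0$ is within total variation distance $1/2$ of $\frac1k\sum_jP_j$. The segment thus has regret at least $\epsilon\ell/2$ with probability at least $1/4$.

**All segments.** Given $\mathcal E$, the fraction of such segments has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Overall, with probability at least $\epsilon/(14\sigma)>p$,
$$\mathrm{DR}\ge\frac{n\epsilon\ell}{16}=\Omega\big(\sqrt{nM}\big)=\Omega\bigg(\sqrt{\frac{B_0M}{p\sigma}}\bigg).$$
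The windows were drawn independently of the perturbation, so some deterministic base sequence satisfies the same bound. ∎
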